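# The Worst-Case Pixelwise Rate in Hybrid TV-Haar Regularization Is Doubly Logarithmic at Full Wavelet Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Huo and Wen proved that a dual iteration converges to the proximity operator of total variation (TV) plus a wavelet $L_1$ norm. We determine how fast it converges at an individual pixel, in the worst case over all images of all sizes, for the orthonormal two-dimensional Haar transform with $J\ge4$ levels. For any positive regularization parameters and any step size in their range, the error after $k$ iterations has exact order $\big(\sum_{j=1}^{\lceil\log_2k\rceil}1/\min(j,J)\big)^{-1/2}$. At full depth this is $(\log\log k)^{-1/2}$, so a size-independent pixelwise tolerance $\varepsilon$ takes $\exp\exp(\Theta(\varepsilon^{-2}))$ iterations. The same law, with $R$ in place of $k$, gives the largest influence that data at distance $R$ can have on a pixel of the exact solution. At full depth, the hybrid operator is therefore less local than either of its two components.

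**AMS subject classifications:** 65K10, 68U10, 65T60

**Key words:** Total variation, Haar wavelet, proximity operator, lower bound, locality.

## 1. Introduction

An image is often recovered from noisy or incomplete data by penalising both its total variation [13] and the $L_1$ norm of its wavelet coefficients, as in sparse MR imaging [10]. Splitting methods for such models repeatedly evaluate

$$\operatorname{prox}(g)=\arg\min_f\ \tfrac12\|f-g\|^2+\lambda_1\mathrm{TV}(f)+\lambda_2\|Wf\|_1. \tag{1.1}$$

Building on Chambolle's dual formulation [3], Fang, Huo and Wen [7] proposed the iteration

$$f^{(k+1)}=W^T\mathbf S\big(W(g-\lambda_1\operatorname{div}p^{(k)})\big),\qquad p^{(k+1)}=\mathbf P_A\big(p^{(k)}-\tau\lambda_1\nabla f^{(k+1)}\big). \tag{1.2}$$

Here $\mathbf S$ is soft thresholding at level $\lambda_2$, and $\mathbf P_A$ projects onto the unit disc at each pixel. They proved convergence for $0<\tau<1/(4\lambda_1^2)$, and examined numerically how their reconstruction method scales with the image size.

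In the root mean square sense, the size does not matter. Dual gradient methods have error $O(k^{-1/2})$ per pixel, or $O(k^{-1})$ with acceleration [1,2]. For an individual pixel of an $n\times n$ image, however, these bounds lose a factor $n$.

One might hope to remove this factor because the operator is nearly local. Louchet and Moisan [9] observed that TV denoising behaves much like a local filter in practice. Rebeschini and Tatikonda [12] proved decay of sensitivity for smooth, strongly convex network problems under spectral conditions. Recent pointwise results for TV [5,14] concern representations of the exact minimizer and its statistical error. None of these works covers (1.1), and we know of no earlier size-independent pixelwise rate for (1.2).

In this article we find that rate for the Haar transform with $J$ levels. Put

$$\rho(t)=\sum_{j=1}^{\lceil\log_2t\rceil}\frac1{\min(j,J)},\qquad t\ge2.$$

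We prove that the error of (1.2) at every pixel is at most $C\rho(k)^{-1/2}$. If $\lambda_1,\lambda_2>0$, $J\ge4$ and $n\ge Ck^7$, we construct a bounded image on which the error is at least $c\rho(k)^{-1/2}$. At full depth, where $n=2^J$, the best size-independent pixelwise rate is thus $(\log\log k)^{-1/2}$. The examples depend on $k$, and we make no claim about typical images.

The upper bound adapts the classical cut-off and capacity argument of potential theory. It uses the fact that normalised planar Haar functions have bounded variation uniformly in the scale [6]. The series $\rho$ resembles the resistance of the barely recurrent wedges of Lyons [11]. The main new ingredient is Lemma 3.1, in which the two penalties cooperate across $\ell$ wavelet levels to transmit a perturbation at a fraction $O(1/\ell)$ of the usual cost. This turns one logarithm into two.

The upper bounds are proved in Section 2, and the matching examples are constructed in Section 3. Section 4 gives consequences for accelerated solvers and MR reconstruction, and Section 5 concludes.

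## 2. Pixelwise Upper Bounds for Hybrid TV and $L_1$ Regularization

We begin with notation. Images are functions on $\Omega=\{0,\dots,n-1\}^2$, where $J\ge1$ and $2^J$ divides $n$. Distances $|x-z|$ between pixels are in the maximum norm, and $D(z,R)=\{x\in\Omega:|x-z|\le R\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_D$ for its restriction to an index set $D$.

The gradient $\nabla$ uses forward differences, set to zero when they leave $\Omega$. Thus $\|\nabla\|^2\le8$, and $\operatorname{div}=-\nabla^T$. As in [7], $\mathrm{TV}(f)=\sum_x|(\nabla f)_x|$ is isotropic, and $A=\{p:|p_x|\le1\text{ for all }x\}$.

Dividing $f,g,\lambda_2$ by $\lambda_1$ and replacing $\tau$ by $\tau\lambda_1^2$, we may assume

$$\lambda_1=1,\qquad 0<\tau<1/4.$$

Positive constants $c,C$ depend only on $\lambda_2$ and $\tau$. In particular, they do not depend on $n$ or $J$. We often use $\rho(t)\le\lceil\log_2t\rceil$, and $\rho(t^m)\le m\rho(t)$ for positive integers $m$.

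The rows $\psi$ of $W$ are the three Haar wavelets on each dyadic square of side $2,4,\dots,2^J$, together with the normalised indicators of the dyadic squares of side $2^J$. If the support $Q_\psi$ has side $s$, then $|\psi|=1/s$ there.

Let $B=\nabla W^T$, with entries $B_{x\psi}=(\nabla\psi)_x\in\mathbb R^2$. Then $|B_{x\psi}|\le3/s$, and $\nabla\psi$ is supported on six axis-parallel segments of $s$ pixels, within distance one of $Q_\psi$. Each pixel lies in boundedly many such supports for each $s$. Hence

$$\sum_x|B_{x\psi}|\le C,\qquad\sum_\psi|B_{x\psi}|\le C. \tag{2.1}$$

Put $y(p)=Wg+B^Tp$ and $f^*=\operatorname{prox}(g)$. By the minimax theorem and the saddle point conditions [7, Theorem 2.1], there is $p^*\in A$ with

$$Wf^*=\mathbf S(y(p^*)),\qquad (p_x-p_x^*)\cdot(\nabla f^*)_x\ge0\quad(p\in A,\ x\in\Omega). \tag{2.2}$$

Soft thresholding is nondecreasing and 1-Lipschitz. So for $a=p-p'$ and $h=\mathbf S(y(p))-\mathbf S(y(p'))$,

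$$h_\psi^2\le h_\psi(B^Ta)_\psi. \tag{2.3}$$

In particular $|h_\psi|\le|(B^Ta)_\psi|\le C$ when $p,p'\in A$.

**Definition 2.1.** Fix $p^{(0)}\in A$, independent of $g$. For integers $k,R\ge2$, the *pixelwise error* and the *remote influence* are

$$E_k=\sup_g\|f^{(k)}-\operatorname{prox}(g)\|_\infty,\qquad I_R=\sup_z\ \sup_{g=g'\text{ on }D(z,R)}|\operatorname{prox}(g)_z-\operatorname{prox}(g')_z|.$$

**Definition 2.2.** A *weight* $\eta$ assigns numbers $\eta_x,\eta_\psi\in[0,1]$ to pixels and basis functions, and acts by multiplication. Put $\delta_{x\psi}=\eta_x-\eta_\psi$, and let $K,K'$ be the matrices with entries $B_{x\psi}\delta_{x\psi}$ and $B_{x\psi}\delta_{x\psi}^2$. Define

$$\operatorname{cap}(\eta)=\sum_{x,\psi}|B_{x\psi}|\delta_{x\psi}^2,\qquad \mathcal R(a,h)=\|K^Ta\|^2+\|Kh\|^2+|\langle a,K'h\rangle|.$$

By (2.1) and Cauchy–Schwarz, $\mathcal R(a,h)\le C\operatorname{cap}(\eta)$ whenever $\|a\|_\infty,\|h\|_\infty\le C$. Also $K=\eta B-B\eta$. Expanding $\eta_x^2=(\eta_\psi+\delta_{x\psi})^2$ and $\eta_\psi^2=(\eta_x-\delta_{x\psi})^2$ gives

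$$\langle\eta^2a,Bh\rangle=\langle B^Ta,\eta^2h\rangle+2\langle K^Ta,\eta h\rangle+\langle a,K'h\rangle, \tag{2.4}$$

$$\langle B^Ta,\eta^2h\rangle=\langle\eta^2a,Bh\rangle-2\langle\eta a,Kh\rangle+\langle a,K'h\rangle. \tag{2.5}$$

For a centre $z$, let $r_\psi=1+\max_{x\in Q_\psi}|x-z|$. If $\psi$ has side $s$ and $B_{x\psi}\ne0$, then

$$0\le r_\psi-|x-z|\le2s. \tag{2.6}$$

The *tent* of radius $L\ge1$ is the weight $\eta^L_x=\chi(|x-z|/L)$, $\eta^L_\psi=\chi(r_\psi/L)$, where $\chi(t)=\min(1,(2-t)_+)$. For a tent, a nonzero entry of $K$ requires $|x-z|<2L$ and $r_\psi>L$, and then $0<\delta_{x\psi}\le\min(1,2s/L)$.

Let $\Lambda_s$ consist of the $\psi$ of side $s$ whose gradient is nonzero somewhere in $D(z,2L)$. There are at most $C(1+L/s)^2$ of them, and each gradient is nonzero at no more than $C\min(s,L)$ pixels of that square. Side $s$ therefore contributes at most $C\min(1,L/s)$ to the capacity, so

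$$\operatorname{cap}(\eta^L)\le C\min(\log_2(2L),J). \tag{2.7}$$

### 2.1. Remote Influence

Both upper bounds rest on the following local estimate.

**Lemma 2.1.** *Let $\|a\|_\infty,\|h\|_\infty\le C$, $R\ge2$ and $\varepsilon\ge0$. Suppose that (2.3) holds whenever $Q_\psi\subset D(z,R)$, and that $a_x\cdot(Bh)_x\le\varepsilon$ whenever $|x-z|<R$. Then*

$$|(W^Th)_z|^2\le C\big(\rho(R)^{-1}+\varepsilon R^2\big).$$

*Proof.* The left side is bounded, so we may assume $R\ge4$. Let $N$ be maximal with $2^{N+1}\le R$, and put $\bar\rho=\rho(2^N)\ge\rho(R)/3$. Define

$$\eta=\sum_{j=1}^N\gamma_j\eta^{2^j},\qquad\gamma_j=\frac1{\bar\rho\min(j,J)},$$

so that $\sum_j\gamma_j=1$.

Expand the quadratic form $\operatorname{cap}(\eta)$. In the cross term of tents $i$ and $j\ge i+3$, only pairs with $|x-z|<2^{i+1}$ and $r_\psi>2^j$ contribute. By (2.6) these have $s\ge2^{j-2}$, so the cross term is at most $C\sum_{s\ge2^{j-2}}2^i/s\le C2^{i-j}$. For $|i-j|\le2$, use Cauchy–Schwarz and (2.7). This gives

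$$\operatorname{cap}(\eta)\le C\sum_j\gamma_j^2\min(j,J)=C/\bar\rho.$$

The hypotheses hold wherever $\eta\ne0$. Hence (2.3) and (2.4) yield

$$\|\eta h\|^2\le C\varepsilon R^2+C\bar\rho^{-1/2}\|\eta h\|+C/\bar\rho,$$

and so $\|\eta h\|^2\le C(\varepsilon R^2+1/\bar\rho)$.

If $z\in Q_\psi$ and $\psi$ has side $2^i$, then $r_\psi\le2^i$, and therefore $1-\eta_\psi\le i/\bar\rho$. Since $|\psi_z|=2^{-i}$, we obtain $|(W^Th)_z|\le C\|\eta h\|+C/\bar\rho$. $\square$

**Theorem 2.1.** *For all $\lambda_2\ge0$, $J\ge1$ and $R\ge2$, we have $I_R\le C\rho(R)^{-1/2}$.*

*Proof.* Let $g=g'$ on $D(z,R)$, and let $(f,p)$ and $(f',p')$ be the corresponding solutions of (2.2). Put $a=p-p'$ and $h=W(f-g)-W(f'-g')$. Both are bounded, because $|\mathbf S(y)-y|\le\lambda_2$.

If $Q_\psi\subset D(z,R)$, then $(Wg)_\psi=(Wg')_\psi$, so (2.3) holds. If $|x-z|<R$, then $(Bh)_x=(\nabla f-\nabla f')_x$, so (2.2) gives $a_x\cdot(Bh)_x\le0$. Finally $(W^Th)_z=f_z-f'_z$. Apply Lemma 2.1 with $\varepsilon=0$. $\square$

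### 2.2. The Dual Iteration

We first localise the basic inequality in [7, Theorem 2.2].

**Lemma 2.2.** *If (2.3) holds for all $\psi$, then every weight satisfies*

$$\|\eta(a-\tau Bh)\|^2+c\langle B^Ta,\eta^2h\rangle\le\|\eta a\|^2+C\mathcal R(a,h).$$

*Proof.* Expand the square, and use (2.4) and $\|\eta Bh\|\le\sqrt8\|\eta h\|+\|Kh\|$. We have $\|\eta h\|^2\le\langle B^Ta,\eta^2h\rangle$ and $2\tau-8\tau^2>0$, so Young's inequality absorbs the cross terms. $\square$

The next lemma shows that the dual increments are small at every pixel.

**Lemma 2.3.** *For $k\ge1$, we have $\|p^{(k+1)}-p^{(k)}\|_\infty\le Ck^{-1/9}$.*

*Proof.* We may assume that $k$ is large. Let $\eta$ be the tent of radius $L=k^{3/4}$ about an arbitrary pixel $z$. Write

$$a^t=p^{(t)}-p^*,\quad d^t=p^{(t+1)}-p^{(t)},\quad y^t=y(p^{(t)}),\quad y^*=y(p^*),\quad h^t=\mathbf S(y^t)-\mathbf S(y^*).$$

Sums over $t$ run from $1$ to $k$. With $\phi=\frac12\mathbf S^2$, so that $\phi'=\mathbf S$, define the local dual gap

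$$G^t=\sum_\psi\eta_\psi^2\big[\phi(y^t_\psi)-\phi(y^*_\psi)-\mathbf S(y^*_\psi)(y^t_\psi-y^*_\psi)\big]+\langle\eta^2a^t,\nabla f^*\rangle.$$

Both parts are nonnegative, and by convexity the first is at most $\langle B^Ta^t,\eta^2h^t\rangle$.

*Step 1: the accumulated gap.* The projection inequality, tested with $p_x^*$, reads

$$\big(a^t-\tau Bh^t-\tau\nabla f^*-a^{t+1}\big)_x\cdot a^{t+1}_x\ge0. \tag{2.8}$$

It implies $|a^{t+1}_x|^2+2\tau a_x^{t+1}\cdot(\nabla f^*)_x\le|(a^t-\tau Bh^t)_x|^2$. Multiply by $\eta_x^2$, apply Lemma 2.2 and (2.7), and telescope from $0$ to $k$. We obtain

$$\sum_t\big(G^t+\|\eta h^t\|^2\big)\le C(L^2+k\log L)\le CL^2. \tag{2.9}$$

*Step 2: the remainders.* A column of $K$ or $K'$ of side $s$ has norm at most $C\omega_s$, where $\omega_s=\min(\sqrt s/L,\sqrt L/s)$. Columns of the same side have bounded overlap. Thus

$$\|Ke\|+\|K'e\|\le C\mathcal N(e),\qquad\mathcal N(e)=\sum_s\omega_s\|e\|_{\Lambda_s},$$

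and in particular $\|K\|\le CL^{-1/2}$.

Let $V$ be the maximum over all centres of $\sum_tt\|\eta d^t\|^2$. The rows of $K$ and $K'$ vanish outside $D(z,2L)$, which is covered by boundedly many squares of radius $L$. For any sequence $e^t$, it follows that

$$\sum_tt\,\mathcal R(d^t,e^t)\le C\big(V/L+Z+\sqrt{VZ}\big),\qquad Z=\sum_tt\,\mathcal N(e^t)^2. \tag{2.10}$$

Since $h^t$ is bounded, $\sum_t\|h^t\|_{\Lambda_s}^2\le Ck(1+L/s)^2$. For $s\le L$ this sum is also at most $CL^2$, by (2.9) applied at boundedly many centres. Minkowski's inequality gives

$$\Big(\sum_t\mathcal N(h^t)^2\Big)^{1/2}\le C\sum_{s\le L}\min\big(\sqrt s,\sqrt{k/s}\big)+C\sqrt{k/L}\le Ck^{1/4}.$$

Hence $Z\le Ck^{3/2}$ for $e^t=h^t$.

*Step 3: the accumulated increments.* Since $\phi'$ is 1-Lipschitz,

$$G^{t+1}-G^t\le\langle B^Td^t,\eta^2h^t\rangle+\tfrac12\|\eta B^Td^t\|^2+\langle\eta^2d^t,\nabla f^*\rangle.$$

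The projection inequality, tested with $p_x^{(t)}$, gives $d^t_x\cdot(Bh^t+\nabla f^*)_x\le-|d_x^t|^2/\tau$. Combine this with (2.5), the bound $\|\eta B^Td^t\|\le\sqrt8\|\eta d^t\|+\|K^Td^t\|$, and $1/\tau>4$. The result is

$$c\|\eta d^t\|^2\le G^t-G^{t+1}+C\mathcal R(d^t,h^t).$$

Multiply by $t$ and sum. By (2.9) and (2.10),

$$V\le C\big(k^{3/2}+V/L+k^{3/4}\sqrt V\big).$$

As $k$ is large, $V\le Ck^{3/2}$.

*Step 4: the last increment.* Put $e^t=h^{t+1}-h^t$. The pair $(d^t,e^t)$ satisfies (2.3), and $|d_x^{t+1}|\le|(d^t-\tau Be^t)_x|$. By Lemma 2.2,

$$\|\eta d^{t+1}\|^2\le\|\eta d^t\|^2+C\mathcal R(d^t,e^t). \tag{2.11}$$

For $\psi$ of side $s$ we have $|e^t_\psi|^2\le Cs^{-1}\|d^t\|^2_{\operatorname{supp}\nabla\psi}$. For $\psi\in\Lambda_s$ these supports have bounded overlap. Together they are covered by $C(1+s/L)$ squares of radius $L$, since for $s>L$ they consist of boundedly many segments. Therefore

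$$\sum_tt\|e^t\|_{\Lambda_s}^2\le C(1/s+1/L)V.$$

Minkowski's inequality now gives $\sqrt Z\le C\sqrt V\,L^{-1}\log L$, so the sum in (2.10) is at most $CVL^{-1}\log L$.

Some $t\in[k/2,k]$ has $\|\eta d^t\|^2\le CV/k^2$. Summing (2.11) from that time onwards,

$$|d^k_z|^2\le\frac{CV}{k^2}+\frac{CV\log L}{kL}\le Ck^{-1/4}\log k\le Ck^{-2/9}.\qquad\square$$

**Theorem 2.2.** *For all $\lambda_2\ge0$, $J\ge1$ and $k\ge2$, we have $E_k\le C\rho(k)^{-1/2}$.*

*Proof.* By (2.8) and (2.2), $\tau a_x^{k+1}\cdot(Bh^k)_x\le2|d_x^k|$. Since $Bh^k$ is bounded and $a^k=a^{k+1}-d^k$, Lemma 2.3 gives $a_x^k\cdot(Bh^k)_x\le Ck^{-1/9}$ at every pixel. Lemma 2.1 with $R=\lceil k^{1/20}\rceil$ then yields

$$\|f^{(k+1)}-f^*\|_\infty^2\le C\big(\rho(R)^{-1}+k^{-1/90}\big)\le C/\rho(k+1).$$

The remaining case, $E_2\le C$, follows from (2.3). $\square$

## 3. Images with the Slowest Convergence

From now on, $\lambda_2>0$ and $J\ge4$. We regard a vector field $a$ as a *current*, with $a_{x,i}$ flowing along the edge from $x$ to $x+e_i$. Then $\nabla^Ta$ is the net inflow at each pixel.

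**Definition 3.1.** A *tile* consists of a dyadic square $Q$, a *potential* $w$ on $Q$, and a current on the edges having an endpoint in $Q$. Writing $q$ for the net inflow on $Q$, we require that:

- (T1) $w$ has mean zero;
- (T2) every edge inside $Q$ with nonzero current joins two pixels of equal potential;
- (T3) every Haar wavelet supported in $Q$ is orthogonal to $w$ or to $q$.

**Definition 3.2.** An *$(\alpha,\beta)$-line of depth $\ell$* consists of potentials $w_1,\dots,w_{2^\ell}$ and currents $a_0,\dots,a_{2^\ell}\in[-3,3]$, where $a_i$ flows from site $i$ to site $i+1$. It must satisfy the one-dimensional versions of (T1)–(T3), with $q_i=a_{i-1}-a_i$, and

$$a_0=\alpha,\qquad a_{2^\ell}=\beta,\qquad w_1=1/\alpha,\qquad w_{2^\ell}=1/\beta.$$

Its *cost* is the mean of $w_i^2$.

Although its end values are fixed, a deep line can have small cost.

**Lemma 3.1.** *For all $\alpha,\beta\in\{-1,1,3\}$ and $\ell\ge3$, there is an $(\alpha,\beta)$-line of depth $\ell$ and cost at most $C/\ell$.*

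*Proof.* We use three elementary operations.

- *Reversing* both sequences exchanges $\alpha$ and $\beta$.
- *Stretching* duplicates each potential and puts zero current on the new edges. It raises the depth by one and preserves the cost.
- *Joining* an $(\alpha,\gamma)$-line to a $(\gamma,\beta)$-line of equal depth gives an $(\alpha,\beta)$-line with the average cost. The new wavelet is orthogonal to $w$, because both halves have mean zero.

The following are lines of types $(1,-1)$ and $(3,-1)$. In both, $q$ is constant.

$$w=(1,-1),\ \ a=(1,0,-1);\qquad w=(\tfrac13,\tfrac13,\tfrac13,-1),\ \ a=(3,2,1,0,-1).$$

The three operations give all types $(\alpha,-1)$ and $(-1,\beta)$ at depth 2, and hence all nine types at depth 3.

Suppose that all nine types exist at depth $\ell$ with cost at most $\xi$. Take a $(3,1)$-line with potential $w'$ and a $(1,-1)$-line with potential $w''$. Join their currents, but use the potential

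$$w=\big((1-3\epsilon)w'+\epsilon,\ \ (1-\epsilon)w''-\epsilon\big).$$

It has mean zero and end values $1/3$ and $-1$. Its two middle values both equal $1-2\epsilon$, so (T2) holds. Condition (T3) persists within each half. The new wavelet is orthogonal to $q$, because the total inflows of the two halves, $3-1$ and $1-(-1)$, are equal.

We have thus obtained a $(3,-1)$-line of depth $\ell+1$ with cost at most

$$\epsilon^2+\tfrac\xi2\big[(1-3\epsilon)^2+(1-\epsilon)^2\big]=\xi-4\xi\epsilon+(1+5\xi)\epsilon^2.$$

For $\epsilon=2\xi/(1+5\xi)$ this equals $\xi-4\xi^2/(1+5\xi)$.

Now join four lines of depth $\ell+1$ and types $(\alpha,3)$, $(3,-1)$, $(-1,\beta)$, $(\beta,\beta)$. Use the improved line for the second and stretched lines for the others. Every type then exists at depth $\ell+3$ with cost at most $\xi'=\xi-\xi^2/(1+5\xi)$. Since $\xi'<\xi$ and

$$\frac1{\xi'}=\frac1\xi+\frac1{1+4\xi},$$

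the reciprocal of the bound grows at least linearly with the depth. Stretching supplies the intermediate depths. $\square$

We need two kinds of tile of side $\sigma=2^\ell\ge8$.

*Straight tiles.* Repeat a $(1,\beta)$-line in every row, where $\beta\in\{1,3\}$, with no vertical currents. Multiply the currents by $\theta$ and the potentials by $H$. Both $w$ and $q$ depend on one coordinate only, so (T3) reduces to its one-dimensional version. Current $\theta$ per edge enters on the left at potential $H$, and current $\beta\theta$ leaves on the right at potential $H/\beta$. Moreover $\|w\|^2\le CH^2\sigma^2/\ell$. Transposition gives vertical tiles.

*Junction tiles.* Prescribe boundary currents that are constant on each side, have size at most $\theta$, and have total inflow zero. Divide the square into $4\times4$ cells. Put $w=-15H$ on one inner cell and $w=H$ on the others.

The other fifteen cells form a connected graph. Route the current along a spanning tree of this graph so that each cell has total inflow zero, spreading each flow evenly over the edges between the two cells concerned. All currents are then at most $16\theta$. Wavelets inside a cell are orthogonal to $w$. Larger wavelets are constant on cells, and so are orthogonal to $q$. The boundary potential is $H$, and $\|w\|^2=15H^2\sigma^2$.

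We now assemble these tiles into a widening channel.

**Lemma 3.2.** *Let $N\ge7$, $n\ge2^{N+2}$ and $\kappa=\rho(2^N)^{-1/2}$. There are images $w,u'$, a field $a$, and a set $\Sigma$ of 32 pixels such that, with $u=\kappa\mathbf 1_\Sigma$ and $q=\nabla^Ta+u-u'$:*

1. *$w=1$ on $\Sigma$, and $\|w\|\le C$;*
2. *$\|a\|_\infty\le C$, and $a_x=0$ wherever $(\nabla w)_x\ne0$;*
3. *$(Wq)_\psi(Ww)_\psi=0$ for every $\psi$;*
4. *$\|u'\|_\infty\le3/2$, and the support of $u'$ lies in one row or column and has distance at least $2^N$ from $\Sigma$.*

*Proof.* We first work on a grid of side $n/2$, with $J-1$ Haar levels.

*Parameters.* Start with $\theta_6=\kappa\le1$ and $H_6=1$. Let $\beta_j=3$ if $\theta_j\le1$, and $\beta_j=1$ otherwise. Set $\theta_{j+1}=\beta_j\theta_j/2$ and $H_{j+1}=H_j/\beta_j$. By induction,

$$\min\big(\tfrac12,\kappa(\tfrac32)^{j-6}\big)\le\theta_j\le\tfrac32,\qquad2^j\theta_jH_j=2^6\kappa. \tag{3.1}$$

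*One stage.* For $6\le j\le N$, let $\ell_j=\min(\lfloor j/2\rfloor,J-1)\ge3$. Divide a square $U_j$ of side $2^j$ into $M\times M$ tiles of side $2^{\ell_j}$. Number the rows and columns of tiles from zero, starting at the lower left. For each $0\le i<M/2$, do the following.

- In row $i$, carry current $\theta_j$ from the left side through straight tiles with $\beta=1$, in all columns before $M-2-2i$.
- Put junctions in columns $M-2-2i$ and $M-1-2i$ of that row. The first sends $\theta_j/2$ upwards and $\theta_j/2$ to the second, which sends it upwards.
- Fill the two columns above these junctions with vertical straight tiles. Use $\beta=\beta_j$ in the top row and $\beta=1$ below it.

Each of these tiles has input potential $H_j$, and all remaining tiles are zero. The routes do not cross, because every higher route turns upwards further to the left.

Thus $U_j$ receives current $\theta_j$ per edge at potential $H_j$, along the lower half of its left side. It emits current $\theta_{j+1}$ per edge at potential $H_{j+1}$, along its whole top side. It has $M$ junctions, of total area at most $2^{3j/2}$, so

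$$\|w\|_{U_j}^2\le CH_j^2\big(4^j/\ell_j+2^{3j/2}\big)\le\frac{C\kappa^2}{\theta_j^2\min(j,J)}. \tag{3.2}$$

*The channel.* Transpose every second stage. Take $U_N=[2^N,2^{N+1})^2$. For $j=N-1,\dots,6$, let $U_j$ be the adjacent dyadic square whose output side meets the input half-side of $U_{j+1}$.

The squares $U_6,\dots,U_j$ lie below and to the left of the upper right corner of $U_j$, whereas $U_{j+1}$ lies above or to the right of that corner. The stages are therefore disjoint. They fit in $[0,2^{N+1})^2$, and the first input is at distance at least $2^{N-1}$ from the last output.

Extend $w$ and $q$ by zero outside the stages. By (3.1) and (3.2),

$$\|w\|^2\le C\sum_{j=6}^N\Big((4/9)^{j-6}+\frac{\kappa^2}{\min(j,J)}\Big)\le C.$$

Currents agree on edges shared by two tiles, and so do potentials wherever such a current is nonzero. A wavelet contained in a tile is orthogonal to $w$ or $q$ by (T3). Every other basis function is constant on each tile, and hence is orthogonal to $w$ by (T1).

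Delete the currents entering $U_6$ and leaving $U_N$, but keep $q$ unchanged. Let $\Sigma$ be the 32 input pixels of $U_6$, and let $u'$ equal $\theta_{N+1}$ on the output pixels of $U_N$ and zero elsewhere. The remaining current satisfies $q=\nabla^Ta+u-u'$.

*Isotropic TV.* So far, a nonzero current forces only one component of $\nabla w$ to vanish. Replace each pixel $x$ by the block $2x+\{0,1\}^2$, with $w$ constant on the block. Move the values of $q,u,u'$ to the pixel $2x$. Send the current $a_{x,i}$ along the two edges from $2x$ to $2x+2e_i$.

If this current is nonzero, both components of $\nabla w$ vanish at $2x$ and at $2x+e_i$. This proves property 2. Wavelets of side 2 are orthogonal to $w$, and all other basis functions are enlargements of those on the smaller grid. This proves property 3. Distances and $\|w\|$ have doubled, which gives properties 1 and 4. $\square$

The channel yields two data sets that differ only far from $\Sigma$.

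**Theorem 3.1.** *Let $\lambda_2>0$, $J\ge4$, $R\ge2$ and $n\ge256R$. There are a pixel $z$ and images $g_0,g_1$, equal on $D(z,R)$, with $\|g_i\|_\infty\le C$ and $\|W(g_1-g_0)\|_\infty\le C$, such that*

$$\operatorname{prox}(g_0)=0,\qquad\operatorname{prox}(g_1)_z\ge c\rho(R)^{-1/2}.$$

*Consequently $c\rho(R)^{-1/2}\le I_R\le C\rho(R)^{-1/2}$.*

*Proof.* Apply Lemma 3.2 with the least $N\ge7$ such that $2^N>R$. Then $\kappa\ge c\rho(R)^{-1/2}$. Let $\nu_x=(\nabla w)_x/|(\nabla w)_x|$, with $\nu_x=0$ where the gradient vanishes. With $\operatorname{sign}0=0$, define

$$g_0=\nabla^T\nu+\lambda_2W^T\operatorname{sign}(Ww),\qquad\Psi(f)=\mathrm{TV}(f)+\lambda_2\|Wf\|_1-\langle g_0,f\rangle.$$

Then $\|g_0\|_\infty\le4+4\lambda_2$, $\Psi(tw)=0$ for $t\ge0$, and

$$\Psi(f)\ge\sum_{x:(\nabla w)_x=0}|(\nabla f)_x|+\lambda_2\sum_{\psi:(Ww)_\psi=0}|(Wf)_\psi|. \tag{3.3}$$

In particular $\Psi\ge0$, so $\operatorname{prox}(g_0)=0$.

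A row or column meets a square of side $s$ in at most $s$ pixels. Hence $\|Wu'\|_\infty\le C$, and (2.1) gives $\|Wq\|_\infty\le C$. For every $f$,

$$\langle u'-u,f\rangle=\langle a,\nabla f\rangle-\langle Wq,Wf\rangle.$$

By properties 2 and 3, the right side involves only the indices in (3.3). So there is a constant $\mu\in(0,1]$, depending only on $\lambda_2$, with $\mu|\langle u'-u,f\rangle|\le\Psi(f)$. Taking $f=w$ gives $\langle u',w\rangle=\langle u,w\rangle=32\kappa$.

Put $g_1=g_0+\mu u'$. Then $f_1=\operatorname{prox}(g_1)$ minimises

$$\Phi(f)=\tfrac12\|f\|^2+\Psi(f)-\mu\langle u',f\rangle,$$

and $\Phi(f)\ge-\mu\langle u,f\rangle$ for all $f$. Therefore

$$-\mu\kappa\sum_{x\in\Sigma}(f_1)_x\le\Phi(f_1)\le\min_{t\ge0}\Phi(tw)=-\frac{(32\mu\kappa)^2}{2\|w\|^2}\le-c\kappa^2.$$

Some $z\in\Sigma$ thus has $(f_1)_z\ge c\kappa$. By property 4, $g_0=g_1$ on $D(z,R)$. The upper bound on $I_R$ is Theorem 2.1. $\square$

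At full depth, a single wavelet transform already reads the whole image. We must therefore also show that (1.2) carries very little information through the coarse scales.

**Theorem 3.2.** *Let $\lambda_2>0$, $J\ge4$ and $k\ge2$. There is a constant $C_0$ such that, for $n\ge C_0k^7$ and every $p^{(0)}\in A$,*

$$c\rho(k)^{-1/2}\le E_k\le C\rho(k)^{-1/2}.$$

*The lower bound holds already for images with $\|g\|_\infty\le C$.*

*Proof.* The upper bound is Theorem 2.2. Let $T$ be a power of two, and take $g_0,g_1,z$ from Theorem 3.1 with $R=2kT$. Run (1.2) on both images. Let $a^t$ be the difference of the two iterates $p^{(t)}$, and $h^t$ the difference of the two vectors $Wf^{(t+1)}$. Then $a^0=0$ and $\|h^t\|_\infty\le C$.

Put $D_t=D(z,2(k-t)T)$, and fix $t\le k-2$. Let $\bar a$ be $a^t$ restricted to $D_t$. Let $\bar h$ be $h^t$ restricted to those $\psi$ of side at most $T$ with $r_\psi\le2(k-t)T$. For these $\psi$, both $\psi$ and $\nabla\psi$ are supported in $D_t$, where the data agree. So $(\bar a,\bar h)$ satisfies (2.3), and Lemma 2.2 with $\eta\equiv1$ gives

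$$\|\bar a-\tau B\bar h\|\le\|\bar a\|.$$

By (2.6), the difference $Bh^t-B\bar h$ on $D_{t+1}$ comes only from basis functions of side greater than $T$. It is at most $C/T$ at each pixel. It vanishes unless a coordinate of the pixel is congruent to $-1$ modulo $T$, and $D_0$ has at most $Ck^2T$ such pixels. Since the projection is nonexpansive at each pixel,

$$\|a^{t+1}\|_{D_{t+1}}\le\|a^t\|_{D_t}+Ck/\sqrt T.$$

Hence $\|a^{k-1}\|_{D(z,2T)}\le Ck^2/\sqrt T$.

It follows that $|h_\psi^{k-1}|\le Ck^2/\sqrt T$ for every $\psi$ of side at most $T$ with $z\in Q_\psi$. Larger basis functions contribute at most $C/T$ at $z$. The two values of $f_z^{(k)}$ therefore differ by at most $Ck^2/\sqrt T$.

The exact solutions differ at $z$ by at least $c\rho(2kT)^{-1/2}\ge c(\log_2(4kT))^{-1/2}$. Choose $T$ to be the least power of two above $C_1k^6$. For a sufficiently large constant $C_1$, the difference of the iterates is at most half that of the solutions, for every $k\ge2$. One of the two errors is then at least $c\rho(k)^{-1/2}$. Finally, $n\ge256R$ holds if $C_0=1024C_1$. $\square$

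## 4. Accelerated Solvers and MR Image Reconstruction

At full depth and for $n\ge C_0k^7$, the quantity $\rho(k)$ is a harmonic sum of order $\log\log k$. By Theorems 2.2 and 3.2, the number of iterations that guarantees pixelwise accuracy $\varepsilon$ for all image sizes is

$$\exp\exp\big(\Theta(\varepsilon^{-2})\big)\qquad(\varepsilon\to0).$$

For a fixed depth $J\ge4$ and $k\ge2^J$, $\rho(k)$ has order $\log J+(\log k)/J$. The count is then $\exp(\Theta(J\varepsilon^{-2}))$, provided $\varepsilon^{-2}\ge C\log J$.

The doubly logarithmic decay requires both penalties. If $\lambda_2=0$, then $W$ is irrelevant, and Theorem 2.1 with $J=1$ gives $I_R=O((\log R)^{-1/2})$. If $\lambda_1=0$ in (1.1), thresholding moves each coefficient by at most $\lambda_2$. Among the basis functions that contain $z$, only those of side greater than $R$ see remote data, so $I_R=O(1/R)$. The full-depth hybrid has $I_R$ of order $(\log\log R)^{-1/2}$ for $n\ge256R$.

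The lower bound also applies to other solvers. Partition the image into dyadic blocks of side $2^J$, each initially holding its own data. Call a deterministic method *block-local* if, in each round, every block performs arbitrary computations and exchanges arbitrary messages with its eight neighbours. One round can apply $W$, $W^T$, $\nabla$, $\operatorname{div}$, $\mathbf S$ or $\mathbf P_A$. The class thus includes the accelerated dual methods [1,2] and the primal-dual method [4] with predetermined parameters. It excludes global operations such as Fourier solves.

**Theorem 4.1.** *Let $\lambda_2>0$, $J\ge4$, $k\ge2^J$ and $n\ge256k^3$. After $k$ rounds, every block-local method has pixelwise error at least $c\rho(k)^{-1/2}$ on some image with $\|g\|_\infty\le C$.*

*Proof.* We use the standard indistinguishability argument for distributed algorithms [8]. The output at $z$ depends only on data within distance $(k+1)2^J\le k^3$. It is therefore the same for the two images of Theorem 3.1 with $R=k^3$, whose exact solutions differ at $z$ by at least $c\rho(k)^{-1/2}$. $\square$

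In this range, the unaccelerated iteration (1.2) has the best possible order among block-local methods.

The MR algorithm of [7] uses (1.2) as its inner loop. With Fourier matrix $F$, sampling matrix $P$, data $b$ and parameter $\alpha>0$, the first inner problem has input

$$F^*(P^TP+\alpha I)^{-1}(P^Tb+\alpha Ff^{(0)}).$$

For $b=PFg$ and $f^{(0)}=g$, this equals $g$. Our examples can thus occur as inner problems for every sampling pattern. This concerns the accuracy of the inner loop, and does not give a rate for the outer iteration.

## 5. Conclusion

For the Haar transform with at least four levels, we have found the exact size-independent pixelwise rate of the dual iteration for hybrid TV-wavelet regularization. We have also found the exact decay of remote influence in its proximity operator. Both are governed by the series $\sum1/\min(j,J)$, and both are doubly logarithmic at full depth. The convergence theorem of [7] can be strengthened to this rate and, up to constants, no further. Our examples use the piecewise constant structure of Haar functions, and the exact rate for smoother wavelets is not determined here.
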